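# Adaptive covariance matrix estimation with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known adaptive estimators of a $p\times p$ bandable covariance matrix accumulate $pn^{1-o(1)}$ sample covariances and then discard most of them. We ask how much memory adaptation requires when the $n$ observations are read once. For a memory of $pn^\gamma$ bits, we find the minimax rate under the spectral norm for every decay exponent and all but two values of $\gamma$. The critical exponent for adaptation is $1/4$. Above it, a single block thresholding estimator comes within a logarithmic factor of the unconstrained rate over every bandable class. Below it, a polynomial loss is unavoidable. The estimator learns each large block without ever forming its sample counterpart.

*Key words:* adaptive estimation, block thresholding, covariance matrix, memory constraint, minimax estimation, spectral norm.

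## 1. Introduction

Regularization makes it possible to estimate a covariance matrix whose dimension exceeds the sample size. The resulting estimate is often a small object, but the statistics needed to choose it can be almost as large as the data.

Let $X^{(1)},\dots,X^{(n)}$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, with $\Sigma$ in the class of Bickel and Levina (2008),
$$\mathcal C_\alpha=\Big\{\Sigma:\ \max_j\sum_{i:|i-j|\ge k}|\sigma_{ij}|\le Mk^{-\alpha}\ \ \forall k\ge1,\quad M_0^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M_0\Big\}.$$
We assume throughout that $M_0>1$ and that $n\le p\le n^\kappa$ for a fixed $\kappa$. In this range the minimax rate under the squared spectral norm is $n^{-2\alpha/(2\alpha+1)}$, attained by tapering at bandwidth $n^{1/(2\alpha+1)}$ [Cai, Zhang and Zhou (2010)].

Cai and Yuan (2012) attained this rate for all $\alpha$ at once by thresholding blocks that grow with their distance from the diagonal. More recently, Sun, Chen and Qiu (2026) and Huang, Ing and Tsay (2026) obtained adaptivity through bandwidth selection. Since $\alpha$ may be small, all these procedures compute a band of the sample covariance matrix of width $n^{1-o(1)}$. Restricting the band to width $n^\gamma$ leaves a squared bias of order $n^{-2\alpha\gamma}$.

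Must an adaptive estimator remember so much? A *one-pass estimator with $b$ bits* starts from a fixed state and updates it by
$$Z_i=\psi_i(Z_{i-1},X^{(i)},\omega_i)\in\{0,1\}^b,$$
where the $\psi_i$ are measurable and the $\omega_i$ are independent randomizations. It outputs a function of $Z_n$. Let $\mathcal R(\alpha,\gamma)$ be the minimax value of $\mathbb E\|\hat\Sigma-\Sigma\|^2$ over $\mathcal C_\alpha$ among estimators with $b=\lfloor pn^\gamma\rfloor$ bits. With $\gamma_\alpha=2\alpha/(2\alpha+1)^2$, we show that
$$\mathcal R(\alpha,\gamma)\asymp\begin{cases}n^{-\gamma(2\alpha+1)},&0<\gamma<\gamma_\alpha,\\ (\log n/n)^{2\alpha/(2\alpha+1)},&\gamma_\alpha<\gamma<1/(2\alpha+1),\\ n^{-2\alpha/(2\alpha+1)},&\gamma>1/(2\alpha+1).\end{cases}\tag{1.1}$$
The maximum of $\gamma_\alpha$ is $1/4$, and for $\gamma>1/4$ one estimator attains (1.1) without knowing $\alpha$. Thus exact rate adaptation does need a memory of size $pn^{1-o(1)}$, but conceding a logarithmic factor in the risk reduces this to about $pn^{1/4}$.

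The main contribution is the upper bound. It combines the blocks of Cai and Yuan with randomized rounding [Achlioptas and McSherry (2007)], power iterations on fresh batches [Mitliagkas, Caramanis and Jain (2013), Hardt and Price (2014)], and a fitting step based on the uniform convexity of Schatten norms. The idea of improving a structured approximation through products with the unknown matrix also appears in Jambulapati et al. (2023), who recover Laplacians from exact products.

Memory constraints have been studied for sparse regression [Steinhardt and Duchi (2015)], correlation detection [Dagan and Shamir (2018)] and sparse principal components [Garg et al. (2026)]. The logarithm in (1.1) is familiar from streaming principal component analysis. Our proof of its necessity follows the pattern of geometric information growth used by Simchowitz, El Alaoui and Recht (2018) for matrix–vector queries.

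Section 2 constructs the estimator and Section 3 states its properties. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2. Block thresholding in one pass

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the spectral, Frobenius and Schatten norms, and $\|\cdot\|_{\ell_1}$ for the largest absolute row sum. "Nearest" refers to the spectral norm. All statements are for large $n$, and $C,c$ denote positive constants independent of $n$ and $p$.

Fix $0<\gamma<1$ and $0<\zeta<\gamma/2$, and set
$$t=10\log p,\qquad k_0=\frac{n^\gamma}{\log^2n},\qquad s=\lceil n^{\gamma-\zeta}\rceil,\qquad \Lambda=n^{\gamma/2-\zeta},$$
$$a=\Big\lfloor\frac{\zeta\log n}{200}\Big\rfloor,\qquad q=2a,\qquad D=(2n)^{1/q},\qquad \eta=\frac1{1000D}.$$
Then $D$ is bounded and $100^q\le n^{\zeta/20}$.

### 2.1. Construction of blocks

For $k=1,2,4,\dots$, cut $\{1,\dots,p\}$ into consecutive intervals of length $k$, the last possibly shorter. Let $\mathcal N_k$ be the union of the products $I\times J$ of equal or adjacent intervals. The set $\mathcal N_{2k}\setminus\mathcal N_k$ is a union of products of these intervals, called the *blocks of level $k$*. Each row meets at most three such blocks, and $|i-j|>k$ outside $\mathcal N_k$.

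We treat a block $I\times J$ together with its transpose. Let $A$ be the symmetric matrix indexed by $I\cup J$ that agrees with $\Sigma$ on $I\times J$ and $J\times I$ and vanishes elsewhere. Its dimension $d$ satisfies $k<d\le2k$, and
$$\|A\|\le M_0,\qquad \|A\|\le\|A\|_{\ell_1}\le Mk^{-\alpha}.\tag{2.1}$$
Any batch of observations gives a sample version $\bar A$ of $A$. If a $d\times s$ matrix $V$ is in memory, then $\bar AV$ can be accumulated with $O(ds)$ numbers.

Blocks of level $k\le k_0$ are *small*, and those with $k_0<k\le n$ are *large*.

### 2.2. Refining a large block

Let $\mathcal G(\mu,\Delta)$ be the finite set of symmetric $d\times d$ matrices with entries in $\Delta\mathbb Z$ whose absolute values sum to at most $4d\mu$. To *round* a matrix is to replace it by a nearest element of $\mathcal G(\Lambda,c_1\eta^2/\Lambda)$. By Lemma 2 below, for a small absolute constant $c_1$, rounding moves any symmetric $T$ with $\|T\|_{\ell_1}\le\Lambda$ by at most $\eta$. The result occupies $O(d\Lambda^2\log n)$ bits.

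A *cycle of radius $\rho\le M_0$* updates an estimate $B$ of $A$. It uses fresh batches of size $\lceil d\,(C_0M_0/(\eta\rho))^2\rceil$, with $C_0$ from Lemma 1. To describe it, divide $A$, its sample versions and its estimates by $\rho$. Put
$$K=\{T=T^{\mathsf T}:\ \|T\|_{\ell_1}\le\Lambda,\ \|T-B\|\le1\}.$$
If $K$ is empty, return $B$. Otherwise set $B_0=B$ and $j_0=\lceil20/\zeta\rceil$, and proceed as follows.

**(a) Fit.** For $j=0,\dots,j_0-1$, draw a new $d\times s$ matrix $G$ with independent $N(0,1/s)$ entries. With $R_i=\bar A_i-B_j$ from $q-1$ fresh batches, compute from right to left
$$V=R_1\cdots R_aG,\qquad V'=R_{q-1}\cdots R_{a+1}G.$$
Obtain $B_{j+1}$ by rounding the minimizer over $T\in K$ of
$$q^{-1}\|T-B_j\|_q^q-\langle VV'^{\mathsf T},T\rangle.\tag{2.2}$$

**(b) Deflate.** With a new $G$, and $R_i=\bar A_i-B_{j_0}$ from $a+1$ fresh batches, compute $V=R_1\cdots R_aG$. Let $P_\perp$ be the projection onto the orthogonal complement of its range. The matrix
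$$L=R_{a+1}-P_\perp R_{a+1}P_\perp$$
is determined by the product of $R_{a+1}$ with an orthonormal basis of that range. Return the rounding of a point of $K$ nearest to $B_{j_0}+L$.

Whatever the data, a cycle moves the estimate by at most $2\rho$ in the original units.

### 2.3. Block thresholding

All blocks are processed in parallel. Each yields a preliminary estimate $\tilde A$ and a deterministic noise level $\rho_*$.

- For a small block, $\tilde A$ is the sample version based on all observations, and $\rho_*=2C_0M_0\sqrt{(2d+t)/n}$.
- For a large block, start from zero and run cycles of radii $M_0,M_0/2,M_0/4,\dots$. Let $\rho_*$ be the first radius for which too few observations remain, and $\tilde A$ the estimate at that point.

Set $\hat A=\tilde A\cdot\mathbb I(\|\tilde A\|>2\rho_*)$. Use sample covariances on $\mathcal N_1$ and zero at levels above $n$. The estimator $\hat\Sigma$ is the assembled matrix with its eigenvalues clipped to $[M_0^{-1},M_0]$. It does not depend on $\alpha$ or $M$.

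Running sums and $d\times s$ matrices are stored with precision $n^{-C_1}$ and truncated at $\pm n^{C_1}$, for a large constant $C_1$. The small blocks take $O(pk_0\log n)$ bits. A large block needs two rounded estimates and a bounded number of $d\times s$ matrices, so the large blocks take $O(ps\log^2n)$ bits in all. The total is $o(pn^\gamma)$.

## 3. Adaptivity

We begin with the risk of the estimator.

**Theorem 3.1.** *For every $\alpha>0$ and $M>0$,*
$$\sup_{\mathcal C_\alpha}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\left[n^{-\frac{2\alpha}{2\alpha+1}}+\min\Big\{k_0^{-2\alpha},\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{2\alpha+1}}\Big\}+\frac{k_0^{-2\alpha}}{\Lambda^2}\right].$$

**Theorem 3.2.** *The minimax risk with $\lfloor pn^\gamma\rfloor$ bits satisfies (1.1).*

The last term in Theorem 3.1 equals $n^{-\gamma(2\alpha+1)+2\zeta}\log^{4\alpha}n$. It is negligible whenever $2\zeta<\gamma-\gamma_\alpha$. Since $\gamma_\alpha\le\gamma_{1/2}=1/4$, we obtain the following.

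**Corollary.** *Let $1/4<\gamma<1$ and $2\zeta<\gamma-1/4$. Then $\hat\Sigma$ has risk $O((\log n/n)^{2\alpha/(2\alpha+1)})$ over every $\mathcal C_\alpha$, and it attains the order of $\mathcal R(\alpha,\gamma)$ for every $\alpha\ne(1-\gamma)/(2\gamma)$. If instead $\gamma<1/4$, the best rate over $\mathcal C_{1/2}$ is $n^{-2\gamma}$, even when $\alpha$ is known.*

**Remark.** The same rates hold for estimating $\Sigma^{-1}$. Symmetrizing an estimator and clipping its eigenvalues at most doubles its error, and inversion is bi-Lipschitz on symmetric matrices with spectrum in $[M_0^{-1},M_0]$.

### 3.1. Main strategy

Up to logarithms, a block of level $k$ can be described to accuracy $\epsilon$ with $\min(k,k^{-2\alpha}\epsilon^{-2})$ bits per row. The maximum over $k$ is $\epsilon^{-2/(2\alpha+1)}$, which equals $n^{\gamma_\alpha}$ at the minimax accuracy.

The difficulty is to find such a description. The entries of a block may all lie far below the noise level, and its sample version is too large to store. The next theorem overcomes this with $O(\log n)$ batches.

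**Theorem 3.3.** *If $\|A-B\|\le\rho$ and $\|A\|_{\ell_1}\le\Lambda\rho$, then with probability at least $1-n^4e^{-t}$ a cycle of radius $\rho$ returns a matrix within $\rho/2$ of $A$.*

Each fitting step reduces the $q$th power of the Schatten norm of the error by a power of $n$, until only a few large eigenvalues remain. Deflation then removes those. Two tools are needed.

### 3.2. Concentration inequality

**Lemma 1.** *Let $F$ be the error of the sample covariance matrix of $m$ independent $N(0,\Gamma)$ vectors. Let $P,Q$ be fixed matrices with $\|P\|,\|Q\|\le1$, let $u\ge1$, and suppose $x=\|P\|_F^2+\|Q\|_F^2+u\le m$. For an absolute constant $C_0\ge1$, with probability at least $1-e^{-u}$,*
$$\|PFQ\|\le C_0\|\Gamma\|\sqrt{x/m}.$$

The error $\bar A-A$ has the form $(F-SFS)/2$ for a diagonal sign matrix $S$. It therefore obeys the same bound with probability at least $1-2e^{-u}$.

### 3.3. Compression of a block

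**Lemma 2.** *Let $d\ge2$ and $h=\mu/\Delta$. Every symmetric $T$ with $\|T\|_{\ell_1}\le\mu$ lies within $C\Delta(\sqrt{d\wedge h}+\sqrt{\log d})$ of $\mathcal G(\mu,\Delta)$, and*
$$\log|\mathcal G(\mu,\Delta)|\le Cd\,(d\wedge h)\log(d/h+h/d),$$
*where $C$ is absolute.*

## 4. Discussion

Theorem 3.2 leaves out two boundary values. By monotonicity in $\gamma$, the risk is $n^{-2\alpha/(2\alpha+1)+o(1)}$ at both, but we have not determined its exact order there.

Memory here means the state carried from one observation to the next. Scratch space within an update, such as that used to solve the convex program (2.2), is not charged. The estimator uses the bound $M_0$, and its constants deteriorate quickly as $\zeta$ decreases, so we make no claim about its performance at moderate sample sizes.

## 5. Proofs

We prove Theorem 3.3 first, then the two main theorems, and finally the lemmas.

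### 5.1. Proof of Theorem 3.3

Work in units where $\rho=1$, so that $A\in K$. We first assume exact arithmetic. For a batch error $E=\bar A-A$ and matrices $P,Q$ independent of it, Lemma 1 and the choice of batch size give
$$\|PEQ\|\le\frac\eta{\sqrt d}\big(\|P\|_F\|Q\|+\|P\|\|Q\|_F+\sqrt t\,\|P\|\|Q\|\big)\tag{5.1}$$
with probability at least $1-2e^{-t}$. In particular, $\|E\|\le3\eta$ and $\|E\|_q\le3\eta D\le1$.

Below, Lemma 1 is applied $O(d^2\log n)$ times with $u=t$, always conditionally on the start of the current step and on $P,Q$. We work on the event that all these bounds hold.

At step $j$, write
$$R=A-B_j,\qquad R_i=R+E_i,\qquad \Pi_i=R_1\cdots R_i,\qquad \Psi=\Psi_j=1+\|R\|_q^q.$$
Since $K$ has diameter at most $2$, we have $\|R\|\le3$. Hence $R$ and all $R_i$ have spectral norm at most $4$ and Schatten norm at most $2\Psi^{1/q}$. Any product $\Pi$ of $i$ such factors satisfies
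$$\|\Pi\|_F\le4^i\sqrt d,\qquad\text{and}\qquad\|\Pi\|_F\le4^iD\sqrt\Psi\quad\text{if }i\ge a-1.\tag{5.2}$$
For the second bound, apply Hölder's inequality to $a-1$ factors and the identity, whose Schatten norm is $d^{1/q}\le D$.

#### 5.1.1. The fitting step

Define $\|H\|_*=\sup\{|\langle H,Z\rangle|:Z=Z^{\mathsf T},\ \|Z\|_{\ell_1}\le1\}$. For such $Z$, the matrix $(|Z_{il}|)$ has spectral norm at most one. Consequently,
$$|H_{il}|\le x_iy_l\ \text{ for all }i,l\quad\Longrightarrow\quad\|H\|_*\le\|x\|\|y\|.$$
Applying (5.1) and Lemma 1 to each row of $P$ and each column of $Q$ therefore gives
$$\|PEQ\|_*\le3\eta\sqrt{t/d}\,\|P\|_F\|Q\|_F,\qquad\|P(GG^{\mathsf T}-\mathrm{Id})Q\|_*\le C_0\sqrt{3t/s}\,\|P\|_F\|Q\|_F.$$

Let $W=VV'^{\mathsf T}$. Telescoping yields
$$W-R^{q-1}=\Pi_a(GG^{\mathsf T}-\mathrm{Id})R_{a+1}\cdots R_{q-1}+\sum_{i=0}^{q-2}\Pi_iE_{i+1}R^{q-2-i}.$$
In the first term, both outer products have at least $a-1$ factors. In each remaining term, at least one does. By (5.2),
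$$\delta:=\|W-R^{q-1}\|_*\le Cq\sqrt t\,4^q\big(\Psi/\sqrt s+\sqrt\Psi\big).\tag{5.3}$$

Let $T$ minimize (2.2) and put $S=T-B_j$. Comparing $T$ with $A$ gives $\|S\|_q^q-\|R\|_q^q\le q\langle W,S-R\rangle$. Since $\|S-R\|_{\ell_1}=\|T-A\|_{\ell_1}\le2\Lambda$, it follows that
$$\|S\|_q^q-\|R\|_q^q-q\langle R^{q-1},S-R\rangle\le2q\Lambda\delta.$$
The Clarkson–McCarthy inequality [McCarthy (1967)] states that, for $q\ge2$,
$$\Big\|\frac{S+R}2\Big\|_q^q+\Big\|\frac{S-R}2\Big\|_q^q\le\frac{\|S\|_q^q+\|R\|_q^q}2.$$
As $q$ is even, convexity bounds the first term below by $\|R\|_q^q+\frac q2\langle R^{q-1},S-R\rangle$. Therefore $\|T-A\|_q^q\le2^qq\Lambda\delta$.

Rounding adds at most $\eta D\le1$ to the Schatten norm. Using (5.3) and $16^q\le n^{\zeta/20}$, we obtain
$$\Psi_{j+1}\le1+2^q(1+2^qq\Lambda\delta)\le n^{\zeta/10}\Lambda\big(\Psi_j/\sqrt s+\sqrt{\Psi_j}\big).$$
Because $\Lambda/\sqrt s\le n^{-\zeta/2}$, this implies
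$$\Psi_{j+1}\le n^{-\zeta/10}\max(\Psi_j,\Lambda^2n^{\zeta/2}).$$
Starting from $\Psi_0\le1+d\le n^2$, we reach
$$\Psi_{j_0}\le\Lambda^2n^{\zeta/2}\le sn^{-\zeta/2}\le dn^{-\zeta/2}.\tag{5.4}$$

#### 5.1.2. The deflation step

Now take $j=j_0$. Let the columns of $U$ be orthonormal eigenvectors of $R$ for its eigenvalues of modulus at least $1/10$, and write $RU=U\Theta$. Their number $r$ is at most $10^q\Psi$. With $Y=U\Theta^{-a}$,
$$VG^{\mathsf T}Y-U=\Pi_a(GG^{\mathsf T}-\mathrm{Id})Y+\sum_{i=0}^{a-1}\Pi_iE_{i+1}U\Theta^{-i-1}.\tag{5.5}$$

Apply Lemma 1 with $P=4^{-a}\Pi_a$ and $Q=10^{-a}Y$. The first term has norm at most
$$C_040^a\sqrt{(D^2\Psi+r+t)/s}.$$
This is $o(1)$ by (5.4), since $400^a=20^q\le n^{\zeta/20}$ and $s\ge n^\zeta$.

Next, (5.4) gives $d^{-1/q}\|R_i\|_q\le n^{-\zeta/(2q)}+3\eta\le1/20$. Hölder's inequality with $a-i$ additional identity factors shows that $\|\Pi_i\|_F\le20^{-i}\sqrt d$ for $i\le a$. By (5.1), the sum in (5.5) has norm at most
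$$\sum_{i<a}10\eta\Big(2^{-i}+40^i\,\frac{\sqrt r+\sqrt t}{\sqrt d}\Big)\le20\eta+o(1).$$

Since $P_\perp V=0$, we conclude that $\|P_\perp U\|\le1/40$, and hence $\|P_\perp R\|\le3/40+1/10$. Thus
$$\|R-L\|\le\|P_\perp RP_\perp\|+2\|E_{a+1}\|\le0.19.$$
Passing to a nearest point of $K$ at most doubles the error, and rounding adds at most $\eta$. The output is within $0.4$ of $A$.

#### 5.1.3. Finite precision

Except with probability $e^{-t}$, all coordinates of the observations and of the matrices $G$ are at most $n$ in modulus. Any cycle that is run has $\rho\ge n^{-1/2}$, and products of the $R_i$ have norm at most $4^q\le n$.

For large $C_1$, therefore, no truncation occurs, and each stored product is within $n^{-10}$ of its exact value in Frobenius norm. Since $\|H\|_*\le\sqrt d\,\|H\|_F$, these errors add $o(1)$ to (5.3), to the norm of (5.5) and to the error of $L$. The bounds above absorb them. ∎

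### 5.2. Proof of Theorem 3.1

There are $O(p)$ blocks, each with $O(\log n)$ cycles. With probability at least $1-p^{-4}$, Lemma 1 holds for all small blocks and all entries of $\mathcal N_1$, and every cycle that meets the hypotheses of Theorem 3.3 succeeds. We work on this event and write $\mu=\|A\|_{\ell_1}$.

**Large blocks.** A cycle of radius $\rho$ uses at most $Cd\rho^{-2}\log n$ observations. Summing this geometric series shows that $\rho_*\le C\sqrt{k\log n/n}$.

By induction, the input to each cycle is within its radius of $A$, up to and including the first radius $\rho<\mu/\Lambda$. From then on the estimate moves by at most $2\rho+\rho+\cdots=4\rho$. Hence
$$\|\tilde A-A\|\le\max(\rho_*,5\mu/\Lambda).$$
If $\mu\le\rho_*$, then $\|\tilde A\|\le2\rho_*$ and the block is set to zero. Otherwise, thresholding adds at most $2\rho_*$ to the error. In both cases,
$$\|\hat A-A\|\le3\min(\rho_*,\mu)+5\mu/\Lambda.\tag{5.6}$$

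**Small blocks.** Here $\|\tilde A-A\|\le\rho_*$, so (5.6) holds without its last term.

**Total error.** The norm compression inequality [Cai and Yuan (2012), Theorem 3.4] bounds the norm of a partitioned matrix by that of the matrix of its block norms. The error at one level is thus at most three times the largest block error. The set $\mathcal N_1$ contributes $C\sqrt{t/n}$, and the levels above $n$ contribute $Mn^{-\alpha}$. By (2.1), the remaining levels contribute at most a constant times
$$\sum_{k\le k_0}\min\Big(\sqrt{\frac{k+t}n},k^{-\alpha}\Big)+\sum_{k>k_0}\min\Big(\sqrt{\frac{k\log n}n},k^{-\alpha}\Big)+\sum_{k>k_0}\frac{k^{-\alpha}}\Lambda.$$
These three dyadic sums are bounded, up to constants, by the square roots of the three terms in the theorem. Clipping at most doubles the error, and it bounds the loss by $M_0^2$ on the exceptional event. ∎

### 5.3. Proof of Theorem 3.2

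#### 5.3.1. Upper bounds

For $\gamma>\gamma_\alpha$, use Theorem 3.1 with $\zeta$ small, together with monotonicity in $\gamma$.

Suppose $\gamma<\gamma_\alpha$. Put $\epsilon=n^{-\gamma(\alpha+1/2)}$ and $\xi=(2\alpha+1)^{-2}/4$. Then $\gamma(2\alpha+2)<1-4\xi$ and $2\gamma+2\xi<1$.

Treat $\mathcal N_1$ and the levels $k>n^{\gamma+\xi}$ as before, with $\zeta=\min(\alpha\xi,\gamma/4)$. They take $o(pn^\gamma)$ bits. By (5.6), their error is at most
$$C\big[(\log n/n)^{\alpha/(2\alpha+1)}+n^{-\alpha(\gamma+\xi)}/\Lambda\big]\le C\epsilon.$$

For the other levels, divide the stream into $\lceil n^{2\xi}\rceil$ equal periods, and share the blocks of each level evenly among the periods. During its period, accumulate the sample version of a block. This takes $O((pn^{\gamma-\xi}+n^{2\gamma+2\xi})\log n)=o(pn^\gamma)$ bits at any time. By Lemma 1, with probability at least $1-p^{-4}$, the sampling errors sum over levels to at most $Cn^{(\gamma+3\xi-1)/2}\le C\epsilon$.

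At the end of the period, retain only a nearest element of $\mathcal G(Mk^{-\alpha},w^{-\alpha-1})$, where $w=c_2n^\gamma$. Its error is at most twice the sampling error plus the covering radius in Lemma 2, with $h=h_k=Mw(w/k)^\alpha$. These radii sum to at most
$$Cw^{-\alpha-1}(\sqrt w+\log^{3/2}n)\le C\epsilon.$$
The retained elements occupy at most
$$Cp\sum_k\big[(k\wedge h_k)\log(k/h_k+h_k/k)+k^{-1}\big]\le Cpw$$
bits, where this $C$ does not depend on $c_2$. Choose $c_2$ small, and assemble and clip as in Section 5.2.

#### 5.3.2. Lower bound for small memory

Each lower bound below concerns a Bayes risk, so we may fix the randomizations $\omega_i$. We use $N=\lfloor p/k\rfloor\ge p/(2k)$ diagonal blocks of size $k$, completed by an identity matrix.

Take $k=\lceil16n^\gamma\rceil+1$. Give each block a unit diagonal and independent, uniformly signed entries $\pm Mk^{-\alpha-1}$ above it. These matrices belong to $\mathcal C_\alpha$, and they contain $Nk(k-1)/2\ge4b$ independent signs.

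Given $Z_n$, the average conditional entropy of a sign is at least $3/4$ of a bit. By Fano's inequality and concavity, any estimator has an expected fraction of at least $1/5$ wrong signs. Therefore
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\ge p^{-1}\mathbb E\|\hat\Sigma-\Sigma\|_F^2\ge ck^{-2\alpha-1}\ge cn^{-\gamma(2\alpha+1)}.$$

#### 5.3.3. Lower bounds for medium and large memory

Now let $\epsilon=Mk^{-\alpha}$, and take the blocks to be $\mathrm{Id}+\epsilon\tau_\nu\tau_\nu^{\mathsf T}/k$, with independent uniform $\tau_1,\dots,\tau_N\in\{\pm1\}^k$. For large $k$ these matrices belong to $\mathcal C_\alpha$. Write $\mathcal I$ for mutual information in nats. We claim that
$$\mathcal I(\tau;Z_n)\le Nk/12\quad\Longrightarrow\quad\mathbb P(\|\hat\Sigma-\Sigma\|>\epsilon/4)\ge1/2.\tag{5.7}$$
Indeed, by independence some $\nu$ has $\mathcal I(\tau_\nu;Z_n)\le k/12$. If two sign vectors $v,v'$ give blocks within $\epsilon/4$ of the same matrix, then $\langle v,v'\rangle^2\ge3k^2/4$. By Hoeffding's inequality, a given output is thus accurate for a fraction at most $2e^{-3k/8}$ of the values of $\tau_\nu$. Fano's inequality bounds the probability of success by $(k/12+\log2)/(3k/8-\log2)\le1/2$.

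Without any memory constraint, $\mathcal I(\tau;Z_n)\le nN\epsilon^2/4$. Taking $k=\lceil(3M^2n)^{1/(2\alpha+1)}\rceil$ proves the third lower bound in (1.1).

It remains to treat $\gamma<1/(2\alpha+1)$. Take
$$k=\big\lceil(C_2n/\log n)^{1/(2\alpha+1)}\big\rceil,\qquad m=\big\lfloor k/(80C_0\epsilon)^2\big\rfloor,$$
and divide the stream into $\ell=\lceil n/m\rceil$ batches, padding the last with ignored observations. Then $\ell\le1+C(\log n)/C_2$, with $C$ independent of $C_2$.

Let $\mathbb P_\tau$ be the law of one batch, and $\mathbb Q$ its law when $\Sigma=\mathrm{Id}$. Let $\mathcal E$ be the event that each of its $N$ data matrices $X_\nu\in\mathbb R^{m\times k}$ satisfies
$$\|X_\nu^{\mathsf T}X_\nu-m\,\mathrm{Id}\|\le5C_0\sqrt{mk}.$$
By Lemma 1 and $m\epsilon\le\sqrt{mk}$, this event fails with probability at most $Ne^{-k}$ under either law. We may therefore replace the law of every batch by $\tilde{\mathbb P}_\tau=\mathbb P_\tau(\cdot\mid\mathcal E)$, at a cost of $o(1)$ in total variation.

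**Lemma 3.** *For every measurable set $\mathcal S$ of batches with $\mathbb Q(\mathcal S)>0$, and every $r>1$,*
$$\log\mathbb E_\tau\Big(\frac{\tilde{\mathbb P}_\tau(\mathcal S)}{\mathbb Q(\mathcal S)}\Big)^2\le\frac2r\log\frac1{\mathbb Q(\mathcal S)}+CNr,$$
*where $\tau$ is uniform and $C$ is absolute.*

Let $z_j$ be the state after batch $j$, and $\mathcal S_j$ the set of batches that carry $z_{j-1}$ to $z_j$. Define
$$\delta_j=\mathbb E\log\frac{\tilde{\mathbb P}_\tau(\mathcal S_j)}{\mathbb Q(\mathcal S_j)}\ge0,\qquad H_j=\delta_1+\dots+\delta_j.$$
The quantity $H_j$ is the average over $\tau$ of the divergence of the law of $(z_1,\dots,z_j)$ from its law under $\mathbb Q$. Hence $\mathcal I(\tau;z_1,\dots,z_j)\le H_j$.

The conditional entropy of $z_j$ given $(\tau,z_{j-1})$ is at most $b$, so $\mathbb E\log(1/\mathbb Q(\mathcal S_j))\le\delta_j+b$.

Apply the variational inequality $\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^f$. Here $\pi$ is the posterior of $\tau$ given $z_1,\dots,z_j$, the law $\pi_0$ is uniform, and $f=2\log(\tilde{\mathbb P}_\tau(\mathcal S_j)/\mathbb Q(\mathcal S_j))$. Taking expectations and using Lemma 3 gives
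$$2\delta_j\le H_{j-1}+\delta_j+\frac2r(\delta_j+b)+CNr.$$
With $r=\sqrt{b/N}\ge4$, this yields $H_j\le3H_{j-1}+C\sqrt{Nb}$. Consequently,
$$\mathcal I(\tau;Z_n)\le C3^\ell\sqrt{Nb}\le CNk\cdot3^\ell\sqrt{n^\gamma/k}.$$
For $C_2$ large this is $o(Nk)$. By (5.7), the risk is at least $c\epsilon^2\asymp(\log n/n)^{2\alpha/(2\alpha+1)}$. ∎

### 5.4. Proof of Lemma 1

Koltchinskii and Lounici (2017) show that for $m$ independent $N(0,\Gamma')$ vectors and $u\ge1$, the sample covariance error has norm at most
$$C\|\Gamma'\|\big(\sqrt{y/m}+y/m\big),\qquad y=\operatorname{tr}\Gamma'/\|\Gamma'\|+u,$$
with probability at least $1-e^{-u}$. This bound is increasing in both $\|\Gamma'\|$ and $\operatorname{tr}\Gamma'$.

Apply it to the stacked vector $(PX,Q^{\mathsf T}X)$. Its covariance has norm at most $2\|\Gamma\|$ and trace at most $\|\Gamma\|(\|P\|_F^2+\|Q\|_F^2)$. The matrix $PFQ$ is a block of its sample covariance error. ∎

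### 5.5. Proof of Lemma 2

Move each entry on or above the diagonal, independently and without bias, to one of the two adjacent multiples of $\Delta$. The errors are bounded by $\Delta$ and have variances at most $\min(\Delta^2,\Delta|T_{ij}|)$. The variances in each row thus sum to at most $\Delta^2(d\wedge h)$.

A symmetric matrix with independent centered entries bounded by $\Delta$, and row variances at most $\sigma^2$, has expected norm at most $C(\sigma+\Delta\sqrt{\log d})$ [Bandeira and van Handel (2016)]. Also, the expected absolute value of each entry is unchanged. Two applications of Markov's inequality produce the required element of $\mathcal G(\mu,\Delta)$.

The number of points of $\mathbb Z^u$ with $\ell_1$ norm at most $v$ is at most $2^{u\wedge v}\binom{u+v}{u\wedge v}$. Taking $u=d^2$ and $v=\lfloor4dh\rfloor$ gives the cardinality bound. ∎

### 5.6. Proof of Lemma 3

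For symmetric $H$, let $f(H)=\log\mathbb E_v\exp(v^{\mathsf T}Hv/2)$, with $v$ uniform on $\{\pm1\}^k$. We first show that $f$ is $\sqrt k$-Lipschitz in Frobenius norm on $\{\|H\|\le1/8\}$, using the Gaussian smoothing of Bauerschmidt and Bodineau (2019).

Let $v$ have the law tilted by $\exp(v^{\mathsf T}Hv/2)$, which is centered. Put $H'=H+\mathrm{Id}/4$ and $y=H'^{1/2}v+z$, with $z$ an independent standard normal vector. The density of $y$ is proportional to
$$e^{-\|y\|^2/2}\prod_i\cosh\big((H'^{1/2}y)_i\big),$$
and its negative logarithm has Hessian at least $\mathrm{Id}-H'$. The inequality of Brascamp and Lieb (1976) then gives
$$\mathrm{Id}+H'^{1/2}\operatorname{Cov}(v)H'^{1/2}=\operatorname{Cov}(y)\preceq(\mathrm{Id}-H')^{-1}.$$
Hence $\operatorname{Cov}(v)\preceq(\mathrm{Id}-H')^{-1}\preceq2\,\mathrm{Id}$. Since $\nabla f=\operatorname{Cov}(v)/2$, the Lipschitz bound follows.

Now stack two batches, and let $X\in\mathbb R^{2m\times k}$ be the data of one diagonal block. With $\beta=\epsilon/((1+\epsilon)k)$, its likelihood ratio averaged over the sign vector is
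$$\mathcal L(X)=(1+\epsilon)^{-m}e^{\beta mk}\exp f\big(\beta(X^{\mathsf T}X-2m\,\mathrm{Id})\big).$$
On $\mathcal E\times\mathcal E$, the argument of $f$ has norm at most $10C_0\epsilon\sqrt{m/k}\le1/8$. Define $\tilde{\mathcal L}$ by clipping the eigenvalues of that argument to $[-1/8,1/8]$, so that $\tilde{\mathcal L}=\mathcal L$ on $\mathcal E\times\mathcal E$.

The scalar function $\beta(x^2-2m)$, clipped in this way, has Lipschitz constant at most $2\beta\sqrt{3m}\le4/\sqrt k$. A scalar function keeps its Lipschitz constant in Frobenius norm when applied to symmetric matrices. Applying this fact to $\left(\begin{smallmatrix}0&X\\X^{\mathsf T}&0\end{smallmatrix}\right)$ shows that $\log\tilde{\mathcal L}$ is $6$-Lipschitz in $X$.

Under $\mathbb Q\otimes\mathbb Q$, the variable $\mathcal L$ has mean one and equals $\tilde{\mathcal L}$ with probability $1-o(1)$. The median of $\tilde{\mathcal L}$ is therefore at most $4$, and Gaussian concentration gives $\mathbb E\tilde{\mathcal L}^r\le e^{Cr^2}$.

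Finally, $\mathbb P_\tau(\mathcal E)\ge1/2$ and the $N$ blocks are independent. By Hölder's inequality,
$$\mathbb E_\tau\tilde{\mathbb P}_\tau(\mathcal S)^2\le4\,\mathbb E_{\mathbb Q\otimes\mathbb Q}\Big[\mathbb I_{\mathcal S\times\mathcal S}\prod_{\nu=1}^N\tilde{\mathcal L}_\nu\Big]\le4\,\mathbb Q(\mathcal S)^{2-2/r}e^{CNr}.\qquad∎$$
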